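# Dantzig-Wolfe Decomposition with an Unmodified Master Can Follow Every Simplex Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a suitable choice of proposals, Dantzig-Wolfe decomposition with an unmodified master program reproduces the solution path of the simplex method on any block angular linear program, under any pivot rule. With $m$ coupling constraints, each nondegenerate simplex pivot costs one master solve and at most $m+1$ new columns, and this number is best possible. In the worst case, the number of nondegenerate master pivots needed to follow one simplex pivot from a given basic master solution lies between $M(m-3)+1$ and $M(m+1)$ for $m\ge4$. Here $M(d)$ is the largest monotone diameter of a polytope given by $d$ equations in nonnegative variables. This number of pivots is at most quasi-polynomial in $m$. It is polynomial in the dimensions of the program if and only if the polynomial monotone Hirsch conjecture holds.

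## I. Introduction

A block angular linear program consists of independent blocks joined by $m$ coupling constraints. Basis factorization (Winkler [16]) exploits this structure inside the simplex method, so its iterates follow edges of the feasible region. Dantzig-Wolfe decomposition [4] combines extreme points and rays of the blocks in a master program, and its iterates may cross the interior.

Birge [2], extending an observation of Kallio [10], showed that the two methods can be made to follow the same path. His theorem concerns one pricing order, the first block strategy, with entering rules that use only indices and signs of reduced costs. His key column strategy also changes the master program. One weight in each block may become negative, and an extra ratio test on the block variables interrupts the solution of the master.

We show that neither the restrictions on the rule nor the changes to the master are needed. Every simplex path can be followed with nonnegative weights on extreme points and rays, solving each restricted master to optimality. As in [2], proposals are made without optimizing the subprograms. One iteration, with at most $m+1$ proposals, corresponds to one nondegenerate simplex pivot (Theorem 1). No method can do with fewer proposals, and the pivot-for-pivot correspondence of [2] is in general impossible for an unmodified master (Theorem 2). From a given basic master solution, following a single simplex pivot can take as many master pivots as solving an arbitrary bounded linear program with $m-3$ rows. This happens even with one block of polynomial size (Theorem 3).

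Among related work, Adler and Ülkücü [1] used polytope diameters to study decomposition, and Todd [15] treated working bases geometrically. Restricting subproblems to a face is familiar from conditional gradient methods (Garber and Meshi [6]). Disser and Mosis [5] recently matched simplex runs with runs of Wolfe's minimum-norm-point method on a derived instance. Our proofs use the constructive form of Carathéodory's theorem [7], an argument of Kalai [8] and Kalai and Kleitman [9], and the Dantzig figures of Klee and Walkup [12].

Section II defines the strategy. Section III proves the equivalence and then the lower bounds.

## II. Problem Definition

We consider the program

$$
\begin{aligned}
\min\quad & cx+\sum_{i=1}^k c^iy^i\\
\text{s.t.}\quad & Ax+\sum_{i=1}^k T^iy^i=b,\\
& W^iy^i=h^i,\quad i=1,\dots,k,\\
& x\ge0,\quad y^i\ge 0,
\end{aligned}\tag{1}
$$

where $b\in\mathbb R^m$. We assume that the equations are independent and that the feasible region $P$ is nonempty. The part of a vector $v$ that belongs to block $i$ is written $v^i$.

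Let $Y^i=\{y\ge0: W^iy=h^i\}$, which may be unbounded or degenerate, and let

$$K^i=\{(y,\tau)\ge 0: W^iy=\tau h^i\}.$$

The *generators* of block $i$ are the vectors $(y,1)$, with $y$ an extreme point of $Y^i$, and one vector $(y,0)$ for each extreme ray of $Y^i$. They span the extreme rays of $K^i$. Write $G^i$ for the set of generators and $u=(y_u,\tau_u)$ for its elements. The *master program* is

$$
\begin{aligned}
\min\quad & cx+\sum_i\sum_{u\in G^i}(c^iy_u)\lambda_u\\
\text{s.t.}\quad & Ax+\sum_i\sum_{u\in G^i}(T^iy_u)\lambda_u=b,\\
& \sum_{u\in G^i}\tau_u\lambda_u=1,\quad i=1,\dots,k,\\
& x\ge0,\quad\lambda\ge0 .
\end{aligned}\tag{2}
$$

A *restricted master* keeps some of these columns, so its feasible region is a face of that of (2). The *image* of a feasible solution of (2) is the point of $P$ with the same $x$ and with $y^i=\sum_{u\in G^i}\lambda_uy_u$. It has the same objective value.

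An *improving path* in a polyhedron is a path of edges along which the objective strictly decreases. Its length is its number of edges. It is *complete* if it ends at an optimal vertex or with an unbounded edge. The solution path of a terminating simplex run is a complete improving path, whatever factorization is used.

Let $M(d)$ be the least integer with the following property. On every polytope $\{\lambda\ge0:D\lambda=f\}$ with at most $d$ equations, for every linear objective, every vertex starts a complete improving path of length at most $M(d)$.

An $e$-polytope with $n$ facets has such a description with $n-e$ equations. Conversely, a path need only use the at most $2d$ columns that are positive at the start or at one optimal vertex. Thus $M$ is polynomially bounded exactly when shortest complete improving paths on polytopes, for arbitrary objectives, have length polynomial in the number of facets. This is the *polynomial monotone Hirsch conjecture*. It implies the polynomial Hirsch conjecture for polytopes (see [11]).

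#### Dantzig-Wolfe Decomposition – Exit Point Strategy (EPS)

0. Take a vertex $v$ of $P$. Write each $(v^i,1)$ as a positive combination of a linearly independent set $U^i\subseteq G^i$.

1. If $v$ is optimal, stop. Otherwise choose an improving edge $E=\{v+t\delta:t\in I\}$, where $I=[0,\bar t\,]$ or $I=[0,\infty)$. Let $J$ be the set of variables with $v_j>0$ or $\delta_j>0$, and let $J_0$ be the set of $x$ variables in $J$. Let $C^i$ be the face of $K^i$ on which the $y$ variables outside $J$ vanish, and put $g_i=\dim C^i-1$.

2. Each block with $\delta^i\ne0$ computes its *exit point* $q^i$. If $\delta^i\ge0$, then $q^i=(\delta^i,0)$. Otherwise
$$q^i=(v^i+t_i\delta^i,\,1),\qquad t_i=\min\{-v^i_j/\delta^i_j:\delta^i_j<0\}.$$
The block proposes a set $V^i$ of at most $g_i$ generators in $C^i$ whose cone contains $q^i$. For the other blocks, $V^i$ is empty.

3. Solve the restricted master with the columns $J_0$ and $U^i\cup V^i$, $i=1,\dots,k$. If it is unbounded, stop. Otherwise take a basic optimal solution, let $v$ be its image, and let $U^i$ be the generators of block $i$ with positive weight. Go to Step 1.

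To follow a simplex run, Step 1 takes the edge on which that run leaves $v$. At a nondegenerate vertex, this edge can be computed from the master basis and the individual blocks (Lemma 7). At a degenerate vertex, it is supplied by carrying out the degenerate pivots of the simplex rule.

## III. Main Results

The first two lemmas are essentially known. We prove them in the forms needed here.

**Lemma 1** (Carathéodory; see [7]). *A nonzero point of an $e$-dimensional face of $K^i$ is a positive combination of at most $e$ linearly independent generators in that face. They can be found with polynomially many arithmetic operations.*

Proof: Let $z$ be the point. We first find a generator supported within the support of $z$. Start at $z$. If $W^iy=\tau h^i$ has a solution on the current support that is not proportional to the current point, move along this solution or its negative until a coordinate vanishes. When no such solution remains, the point is a multiple of a generator $u$.

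Subtract from $z$ the largest multiple of $u$ that preserves nonnegativity, and repeat with the remainder. Each generator found is positive in a coordinate in which all later ones vanish, so the generators are independent. They lie in the given face, so there are at most $e$ of them. ■

The next bound follows the argument of Kalai [8]. We need it for objectives that may be constant on some edges.

**Lemma 2.** *We have $M(0)=0$, $M(1)=1$, $M(a)+M(b)\le M(a+b)$, and $M(d)\le(2d)^{2+\log_2d}$ for $d\ge1$.*

Proof: A polytope with one equation is a simplex. Superadditivity follows by taking the product of two programs and adding their objectives.

For the upper bound, call a facet *active* at a vertex $v$ if it contains a point strictly better than $v$. Let $f(e,n)$ be the supremum of the length of a shortest complete improving path from $v$, over pointed polyhedra of dimension at most $e$ with at most $n$ facets active at $v$. Then $f(0,n)=0$ and $f(e,0)\le1$. We claim that, for $e,n\ge1$,

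$$f(e,n)\le 2\ell+f(e-1,n),\qquad \ell=f(e,\lfloor n/2\rfloor).\tag{3}$$

Suppose that no complete path from $v$ has length at most $\ell$. Let $X$ be the set of vertices reachable from $v$ in at most $\ell$ improving steps, and let $\mathcal A$ be the set of active facets meeting $X$. Relax the polyhedron by deleting all facets that miss $X$. The tangent cones at points of $X$ do not change. A retained inactive facet contains $v$, and so it stays inactive.

If $|\mathcal A|\le n/2$, the relaxation has a complete path of length at most $\ell$. In the original polyhedron, every improving edge at a vertex reached in fewer than $\ell$ steps is bounded and ends in $X$. By induction along the path, it is therefore a complete path in the original polyhedron too. This is a contradiction, so $|\mathcal A|>n/2$.

In at most $\ell$ steps, go to the member of $\mathcal A$ on which the objective has the least infimum. Follow a complete path in that facet, of length at most $f(e-1,n)$. If this path ends at a vertex, no member of $\mathcal A$ is active there, and $\ell$ more steps suffice. This proves (3).

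Since $2(2e)^{j-1}+(2e-2)^j\le(2e)^j$, induction gives $f(e,2^j-1)\le(2e)^j$ for $e\ge1$. In a program with $d$ equations, the columns positive at the start or at one optimal vertex define a face of dimension at most $d$ with at most $2d$ facets. Hence $M(d)\le f(d,2d)$, and the bound follows. ■

We now examine one iteration of EPS.

**Lemma 3.** *The points of $P$ supported in $J$ are exactly the points of $E$, and*

$$|J_0|+\sum_i g_i\le m+1.\tag{4}$$

*Each exit point $q^i$ lies in a proper face of $C^i$, so Step 2 can be carried out.*

Proof: For small $t>0$, the point $v+t\delta$ has support $J$ and lies in the relative interior of $E$. This gives the first statement. It also shows that the solutions of the homogeneous equations of (1) supported in $J$ are the multiples of $\delta$.

The point $(v^i+t\delta^i,1)$ is positive in every coordinate allowed in $C^i$. Hence $g_i$ is the nullity of the columns of $W^i$ indexed by $J$. The vectors supported in $J$ with $W^iy^i=0$ for all $i$ thus form a space of dimension $|J_0|+\sum_ig_i$. The $m$ homogeneous coupling equations cut this space down to a line, which gives (4).

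Finally, $q^i$ lies in $C^i$ and vanishes in a coordinate in which $(v^i,1)$ is positive. It therefore lies in a face of dimension at most $g_i$, and Lemma 1 applies. ■

**Lemma 4.** *The feasible region of the restricted master in Step 3 has image exactly $E$. A master solution whose image is a vertex of $P$ is basic if and only if its positively weighted generators are linearly independent within each block.*

Proof: The image lies in $E$ by Lemma 3. Conversely, let $t\in I$ and $\delta^i\neq0$. According to the type of exit point, $(v^i+t\delta^i,1)$ equals

$$(v^i,1)+tq^i\qquad\text{or}\qquad(1-t/t_i)(v^i,1)+(t/t_i)q^i,\tag{5}$$

and in the second case $t\le t_i$. It therefore lies in the cone of $U^i\cup V^i$.

A dependence among generators of one block is a dependence among their master columns, so a basic solution has none. Conversely, suppose there is none and the image is a vertex. Every feasible solution using only the same columns has the same image, since a vertex is determined by its support. By independence it also has the same weights. Thus the solution is basic. ■

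To count master pivots, we first move the weights in each block separately.

**Lemma 5.** *Let $\delta^i\ne0$. There are continuous nonnegative weights $\lambda(t)$ on $U^i\cup V^i$, $t\in I$, that start at the current weights and represent $(v^i+t\delta^i,1)$, with the following property. The interval $I$ splits into at most $M(g_i)+1$ intervals, on each of which only a fixed linearly independent set of generators is used. If $v^i_j=0<\delta^i_j$ for some $j$, then $M(g_i)$ intervals suffice.*

Proof: Drop the index $i$. Rescale $z=(v,1)$, the exit point $q$, and all generators to have coordinate sum one. Then $z\ne q$. By (5), $(v+t\delta,1)$ is a positive multiple of a point that moves continuously and strictly monotonically from $z$ toward $q$. So it suffices to represent the points of the segment $[z,q]$.

Let $L$ be the line through $z$ and $q$, and let

$$R=\Big\{\lambda\ge0:\sum_{u\in U\cup V}\lambda_uu\in L\Big\}.$$

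The span of $C$ has dimension $g+1$, so $R$ is defined by $g$ equations. It is bounded, because its weights sum to one. Let $\sigma(\lambda)$ be the position of $\sum_u\lambda_uu$ on $L$, with $\sigma=0$ at $z$ and $\sigma=1$ at $q$. The point $q$ is representable, and points beyond it have a negative coordinate. Hence $\max_R\sigma=1$.

Consider an edge of $R$ on which $\sigma$ is not constant. The generators used in its relative interior are independent, because a dependence would give a direction within the edge along which $\sigma$ is constant.

Let $\lambda^0$ be the current weights. The face of $R$ that uses only $U$ maps injectively into $L$, so it is a vertex or an edge on which $\sigma$ is not constant. If $\lambda^0$ is not a vertex, move along this edge to its endpoint with larger $\sigma$. Then follow at most $M(g)$ edges, with $\sigma$ strictly increasing, to $\sigma=1$. Parametrizing this path by $\sigma$ gives the weights and the intervals.

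If $v_j=0<\delta_j$, then coordinate $j$ vanishes on $U$, and $z$ is the only point of $L$ at which it vanishes. So $\lambda^0$ is a vertex, and the first move is not needed. ■

**Lemma 6.** *From the current solution, the restricted master in Step 3 has a complete improving path of length at most*

$$|J_0|+\sum_iM(g_i)\le M(m+1).\tag{6}$$

Proof: Use the weights of Lemma 5 in the blocks with $\delta^i\neq0$, keep the other weights fixed, and let $x$ move along $E$. This gives a continuous curve of feasible master solutions with strictly decreasing objective value.

Take the common refinement of the partitions of $I$. On each resulting interval, the curve lies in the face defined by $J_0$ and one independent set of generators per block. This face maps injectively into $E$, so it is an edge. Distinct edges meet only in vertices. By Lemma 4, the curve starts at a vertex and, if $I$ is bounded, ends at an optimal vertex. It is therefore a complete improving path, with at most as many edges as there are intervals.

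There are at most $1+\sum_iM(g_i)$ intervals. Since $v$ is a vertex, some variable has $v_j=0<\delta_j$. If it is an $x$ variable, then $1\le|J_0|$. If it belongs to a block, Lemma 5 saves one interval. This gives the left side of (6), and the inequality follows from (4) and Lemma 2. ■

At nondegenerate vertices the correspondence extends to bases and prices, even if the blocks or the master are degenerate. Let $v$ be nondegenerate, with basis $B$. Call a feasible master basis *adapted* to $v$ if its $x$ variables belong to $B$ and its vectors $y_u$ are supported in $B$. Its basic solution then has image $v$. An *ordinary pivot* enters a column of negative reduced cost and obeys the minimum ratio test. In the next lemma, Step 3 also keeps the basic columns of weight zero. These are supported in $J$, so Lemma 4 still holds.

**Lemma 7.** *Let $v$ be nondegenerate, with basis $B$.*

*(i) Every basic master solution with image $v$ has an adapted basis.*

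*(ii) An adapted basis has the same coupling multipliers as $B$. Each column of the simplex tableau of $B$ is obtained from one solve with the adapted basis and at most one solve with a square submatrix of some $W^i$.*

*(iii) Suppose $E$ ends at a nondegenerate vertex $w$. From any basis adapted to $v$, the proposals can be chosen so that ordinary pivots solve the restricted master and end at a basis adapted to $w$. Their number, degenerate pivots included, obeys (6). If $E$ is unbounded, the same bound holds for reaching an improving ray.*

Proof: (i) Consider the space of vectors $(x,(y^i,\tau_i)_i)$ with $(x,y)$ supported in $B$ and $W^iy^i=\tau_ih^i$. Since $B$ is nonsingular, the map to $(Ax+\sum_iT^iy^i,\tau)$ is a bijection onto $\mathbb R^{m+k}$. Since $v$ is positive on $B$, the space is spanned by the $x$ variables in $B$ and the generators supported in $B$. Their master columns thus have rank $m+k$, and the positive columns extend to a basis among them.

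(ii) Let $(\pi,\rho^1,\dots,\rho^k)$ be the multipliers of $B$. Then $c_j=\pi A_{\cdot j}$ for basic $x_j$, and

$$c^iy_u=\pi T^iy_u+(\rho^ih^i)\tau_u$$

for generators supported in $B$. So the adapted basis has multipliers $(\pi,\rho^1h^1,\dots,\rho^kh^k)$.

Let $s$ be a nonbasic variable of (1). If it is an $x$ variable, let $r$ be its unit vector. If it belongs to block $i$, choose a nonsingular square submatrix among the basic columns of $W^i$, which have full row rank. Let $r$ solve $W^ir=0$, with $r_s=1$ and all other nonzeros in those columns.

Express the vector consisting of the coupling activity of $r$ and $k$ zeros in the adapted basis. Subtract from $r$ the corresponding combination of $x$ unit vectors and vectors $y_u$. The result satisfies the homogeneous coupling equations. It satisfies the homogeneous block equations because the last $k$ entries were zero. It is supported in $B\cup\{s\}$ and has $s$-coordinate one, so it is the simplex direction of $s$.

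(iii) Replace the basic weights and basic $x$ values by nearby positive numbers. Choose them so that the new right-hand side $(b',\tau)$ of (2) lies in no proper subspace spanned by master columns. The resulting master is nondegenerate. Up to scaling, it is the master of (1) with right-hand sides $b'$ and $\tau_ih^i$. For a small perturbation, the bases at the ends of $E$ remain feasible and nondegenerate, and $\delta$ and $J$ are unchanged.

Apply Step 2 and Lemma 6 to the perturbed program. Each bounded edge of the path is a single pivot, with a negative reduced cost and a positive pivot element. If $E$ is bounded, the last basis is optimal for the restricted master. Its values are positive and its image has the support of $w$, so all its columns are supported in the basis of $w$.

There are finitely many sets of columns, and their cones are closed. So, for a small enough perturbation, every basis feasible for the perturbed master is feasible for (2). Likewise, the exit points vary continuously, so a set of generators whose cone contains the perturbed exit point also has $q^i$ in its cone. Reduced costs and tableau columns do not depend on the right-hand side. An exchange between feasible bases on a positive pivot element obeys the minimum ratio test. Hence the same proposals and pivots work for (2). ■

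These lemmas give the equivalence.

**Theorem 1.** *Consider any program (1).*

*(a) The paths traced by EPS are exactly the complete improving paths of $P$. In particular, EPS can follow any terminating simplex run, under any pivot rule, with one iteration per edge of its solution path. An iteration proposes at most $m+1$ columns. Given $\delta$, Steps 2 and 3 can be performed with polynomially many arithmetic operations.*

*(b) Every primal simplex run that solves a restricted master from the preceding solution has the current edge $E$ as its image. Each restricted master has a complete improving path from that solution of length at most*

$$M(m+1)\le(2m+2)^{2+\log_2(m+1)},$$

*whatever the number and sizes of the blocks. If all $Y^i$ have dimension at most $D\ge1$, length $(m+1)M(D)$ also suffices.*

*(c) If the vertices on the simplex path are nondegenerate, the master bases can be chosen to have the same coupling multipliers as the simplex bases. The bounds in (b) then hold for ordinary master pivots, degenerate ones included.*

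Proof: Lemma 1 provides Step 0. By Lemma 4, an iteration ends at the other endpoint of $E$, with independent sets $U^i$, or finds unboundedness exactly when $E$ is unbounded. Step 1 allows every improving edge, so the statement about paths follows by induction. The number of proposals is at most $\sum_ig_i\le m+1$.

Step 2 is polynomial by Lemma 1. For Step 3, a ratio test gives $\bar t$ or shows that $E$ is unbounded, and (5) gives optimal weights. Eliminating linear dependences within each block makes the solution basic, by Lemma 4. This proves (a).

The first statement of (b) follows from Lemma 4, because the objective is strictly monotone on $E$. The bounds follow from Lemmas 2 and 6, using (4) and $g_i\le\dim Y^i$. Part (c) follows by applying Lemma 7 at each vertex. ■

We turn to lower bounds. In both constructions the block is a polytope $Y$ given geometrically. Taking its facet slacks as variables puts it in the form $\{y\ge0:Wy=h\}$, with one variable per facet.

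Let $\Delta(d)$ be the largest graph diameter of a $d$-polytope with $2d$ facets. Klee and Walkup [12, Section 2] proved that it is attained by two vertices of a simple polytope that lie on no common facet. Following Santos [14], Matschke, Santos and Weibel [13] found a 20-polytope with 40 facets and diameter at least 21. Products of copies of this polytope and of segments give $\Delta(d)\ge d+\lfloor d/20\rfloor$.

**Theorem 2.** *For all $m\ge1$ and $N\ge2$, there is a nondegenerate program (1), with $m$ coupling constraints and one bounded block, and a vertex from which every simplex run makes $N$ pivots, such that the following hold for each such run.*

*(a) Representing each vertex of the simplex path requires $m+1$ master columns that have zero weight at all its other vertices.*

*(b) Every walk along master edges whose image stays in the simplex path and joins its ends has at least $N\Delta(m+1)$ edges.*

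Proof: Put $d=m+1$, and take a polytope and two vertices as in the theorem of Klee and Walkup. Its slack vectors span a subspace of $\mathbb R^{2d}$ of dimension $d+1$, which is the kernel of a matrix with $m$ rows. Scaling the slack vectors to have sum one gives the projectively equivalent polytope

$$Q=\{(\lambda,\mu)\ge0:\ S^0\lambda+S^1\mu=0,\ \mathbf 1\lambda+\mathbf 1\mu=1\},$$

where $S^0$ and $S^1$ are $m\times d$. The two vertices are $(\lambda^*,0)$ and $(0,\mu^*)$, with $\lambda^*,\mu^*>0$. Since these are basic solutions, the columns of $S^0$ and of $S^1$ are the vertices of $m$-simplices $F_0$ and $F_1$, each with the origin in its interior.

Let $p_0,\dots,p_{2N-1}$ be the vertices, in order, of a regular polygon centered at the origin. Put

$$Y=\operatorname{conv}\bigcup_j\big(\{p_j\}\times F_{j\bmod 2}\big)\subseteq\mathbb R^2\times\mathbb R^m .$$

The coupling constraints set the last $m$ coordinates to zero, and there are no $x$ variables. Then $P$ is the polygon. Minimize the inner product with $p_0$. Both complete improving paths from $p_0$ have $N$ edges.

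The face of $Y$ over $p_j$ is a simplex of codimension two with $(p_j,0)$ in its relative interior. Such a face lies on exactly two facets, so the program is nondegenerate. The only representation of $(p_j,0)$ uses all $m+1$ vertices of this simplex and no others. This proves (a).

The master solutions over a side $[p_j,p_{j+1}]$ form a face that is a copy of $Q$. Its two distinguished vertices are the unique solutions over $p_j$ and $p_{j+1}$. The image of each edge of the walk in (b) lies in a single side. So the walk lies in a chain of $N$ copies of $Q$ that meet only at distinguished vertices. It needs at least $\Delta(d)$ edges in each copy. ■

Thus the number of proposals in Theorem 1 is optimal, even on average over a long path. For $m\ge19$, more than $m+1$ master pivots per simplex pivot can be necessary.

The block in Theorem 2 may have exponentially many facets. The next construction uses a small block and nearly matches (6). It begins with a normal form.

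**Lemma 8.** *For $d\ge1$, there is an $r\times n$ matrix $H$, with $1\le r\le d+1$ and $1\le n\le d$, such that*

$$\min\{\mathbf 1\xi:\ H\xi\le\mathbf 1,\ \xi\ge0\}\tag{7}$$

*has a bounded feasible region and a vertex from which every complete improving path has length at least $M(d)$.*

Proof: Take a program and a starting vertex that attain $M(d)$, and remove redundant equations. Perturb the right-hand side slightly, so that the program is nondegenerate and a basis of the starting vertex stays feasible. A complete improving path of the perturbed program gives one of the original program when null steps are omitted. So the lower bound $M(d)$ persists. It also persists when we delete all columns outside the starting basis and one optimal basis. The dimension $n$ is then at most $d$.

Let $\gamma$ be the objective, shifted to have minimum zero. Choose $\eta>0$ below all its positive values at vertices. Let $\phi$ be a linear function with distinct values at the vertices of the section $\gamma=\eta$. Add the constraint $\gamma+\varepsilon\phi\ge\eta$, with its slack variable, for small $\varepsilon>0$.

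This cut removes exactly the optimal vertices and passes through no vertex, so nondegeneracy is preserved. The new vertices lie on the edges from nonoptimal to optimal vertices. Their objective values $\eta-\varepsilon\phi$ are distinct and are below those of all remaining old vertices. Hence the optimum is unique and is a new vertex. An improving path from the start to its first new vertex extends, along its last edge, to an old optimal vertex. So the lower bound persists again.

The optimal tableau now has $r\le d+1$ rows, positive basic values and positive reduced costs. Scaling its rows and its nonbasic variables gives (7). ■

**Theorem 3.** *For each $m\ge4$, there is a nondegenerate program (1) with at most $m$ coupling constraints, one $x$ variable, and one bounded block with $O(m^5)$ variables, with the following properties. Its feasible region is a segment, so one simplex pivot solves it. From some master vertex over the worse endpoint, every complete improving path in (2) has length at least $M(m-3)+1$.*

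Proof: Take (7) with $d=m-3$. For $\varepsilon>0$, the projective map $\xi\mapsto\zeta=\xi/(\varepsilon+\mathbf 1\xi)$ carries its feasible region onto

$$Q_\varepsilon=\{\zeta\ge0:\ \varepsilon H\zeta+(\mathbf 1\zeta)\mathbf 1\le\mathbf 1\}.$$

To see that it is onto, note that $\mathbf 1\zeta<1$ on $Q_\varepsilon$. Otherwise some nonzero $\zeta\ge0$ would satisfy $H\zeta\le0$, contrary to boundedness. The inverse is then $\xi=\varepsilon\zeta/(1-\mathbf 1\zeta)$. Since $\mathbf 1\zeta$ increases with $\mathbf 1\xi$, the map preserves improving paths. Let $\zeta^0$ correspond to the vertex in Lemma 8.

*The block.* Choose distinct unit vectors $\omega_1,\dots,\omega_n\in\mathbb R^2$ with positive coordinates. There is $\kappa\in(0,1)$ with two properties:

- $\omega_j\cdot\omega_l<\kappa$ whenever $j\ne l$.
- For each nonzero $\theta\ge0$, at most two indices $j$ satisfy $\theta\cdot\omega_j\ge\kappa\max_l\theta\cdot\omega_l$.

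The second property holds for $\kappa$ near one by compactness, because the maximum is positive and a line meets a circle in at most two points.

Define

$$a_j=(1,\ \mathbf 1+\varepsilon H_{\cdot j})\in\mathbb R^{r+1},\qquad u_j=(a_j,-\omega_j)\in\mathbb R^{r+3}.$$

Take $\varepsilon$ so small that $\mathbf 1u_j>0$ for all $j$, and that all entries of all $a_j$ lie in an interval $[\alpha,\beta]$ with $\alpha\ge\kappa\beta>0$. Let $C$ be the cone generated by the $u_j$ and the coordinate vectors $e_0,\dots,e_{r+2}$. The block is the polytope $Y=\{z\in C:\mathbf 1z=1\}$.

All these vectors span extreme rays of $C$. The linear function with coefficients $(\mathbf 1/(\mathbf 1a_j),\omega_j)$ vanishes at $u_j$ and is positive at every coordinate vector. At $u_l$, $l\ne j$, its value is at least $\kappa-\omega_j\cdot\omega_l>0$. So $u_j$ is extreme. A nonnegative combination that uses some $u_j$ has at least two positive coordinates, so the coordinate vectors are extreme too.

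The facets of $Y$ correspond to the extreme rays of the dual cone

$$C^*=\{(\nu,\theta)\ge0:\ \nu\cdot a_j\ge\theta\cdot\omega_j,\ j=1,\dots,n\}.$$

At a nonzero point of $C^*$, at most two of these $n$ inequalities are tight. If $\theta=0$, none is tight. If $\theta\neq0$ and inequality $j$ is tight, then for every $l$,

$$\theta\cdot\omega_j=\nu\cdot a_j\ge\kappa\,\nu\cdot a_l\ge\kappa\,\theta\cdot\omega_l,$$

and the choice of $\kappa$ applies. An extreme ray has at least $r+2$ tight constraints, so it has at most three nonzero coordinates. It is determined by these coordinate positions and its tight inequalities. Hence $Y$ has $O(r^3n^2)=O(m^5)$ facets.

*The program.* Minimize $z_0$ over $z\in Y$ and $x\ge0$, subject to the $r+2\le m$ coupling constraints

$$z_0+x=z_1,\qquad z_l=z_1\quad(l=2,\dots,r+2).$$

The cone $C$ contains the nonnegative orthant and satisfies $z_0\ge0$. The feasible points are therefore

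$$z=\frac{(t,1,\dots,1)}{t+r+2},\qquad0\le t\le1,$$

and the objective increases with $t$. At $t=1$, the point is interior to $C$, and $x$ is the only zero variable. At $t=0$, it is in the relative interior of the facet $z_0=0$, and $x>0$. So $P$ is a segment with nondegenerate endpoints.

*The master.* Express a master solution by weights on the vectors $u_j$ and $e_l$, and divide these weights by $z_1$. This is a projective transformation. Let $\zeta_j$ be the resulting weight of $u_j$, and $s$ that of $e_0$. Then $t=s+\mathbf 1\zeta$. The weights of $e_1,\dots,e_r$ are the slacks of $Q_\varepsilon$. The last two weights are the entries of $\mathbf 1+\sum_j\zeta_j\omega_j$, which are always positive. So the feasible region of the master is projectively equivalent to

$$\{(\zeta,s):\ \zeta\in Q_\varepsilon,\ 0\le s\le1-\mathbf 1\zeta\}.$$

Since $\mathbf 1\zeta<1$, this is combinatorially a prism over $Q_\varepsilon$, with $t=1$ on its top.

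Start at the top vertex over $\zeta^0$. Its only improving edge leads to $(\zeta^0,0)$. No edge from the bottom to the top is improving. So the rest of a complete improving path is a complete improving path in $Q_\varepsilon$, which has length at least $M(m-3)$. ■

Let $\Gamma(m)$ be the largest length of a shortest improving master path with image $E$. The maximum is over all programs with at most $m$ coupling constraints, all improving edges $E$, and all master vertices over the first endpoint of $E$ as starting points.

**Corollary.** *For $m\ge4$,*

$$M(m-3)+1\le\Gamma(m)\le M(m+1).$$

*Moreover, the following are equivalent.*

*(i) The polynomial monotone Hirsch conjecture holds.*

*(ii) $\Gamma(m)$ is bounded by a polynomial in $m$.*

*(iii) In every program (1), each improving edge can be followed, from each master vertex over its first endpoint, by an improving master path whose length is bounded by a fixed polynomial in the number of rows and columns of (1).*

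Proof: By Lemma 4, every such master vertex is a valid start for EPS. The inequalities are thus Theorems 1(b) and 3. The upper bound shows that (i) implies (ii), and (ii) implies (iii) directly. Applied to the programs of Theorem 3, (iii) bounds $M(m-3)$ by a polynomial in $m$, which gives (i). ■

## IV. Conclusion

The agreement between decomposition and basis factorization does not depend on a special pricing order or on negative weights. An unmodified master can follow any simplex path with $m+1$ proposals per edge. What the modifications in [2] provide is a correspondence between individual pivots. Without them, following one edge from a given master vertex is, up to a constant shift in the number of rows, the general problem of short monotone paths on polytopes.

Three limits remain. The short pivot sequences of Theorem 1 are shown to exist, but no efficient rule for finding them is given. Degenerate master pivots are counted only when the simplex path is nondegenerate; in general linear programs, a prescribed edge need not be reachable by ordinary pivots from a degenerate basis (Black, Kafer and Sanità [3]). Finally, Theorem 2 allows a large block and Theorem 3 prescribes the starting weights. We leave open whether polynomially many master pivots per edge suffice when the blocks have polynomial size and the starting weights may be chosen freely.
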